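\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\begin{frontmatter}

\title{The exact price of using a magnetometer for roll and pitch estimation at small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Attitude estimation; nonlinear observer; magnetic disturbances; minimax estimation.
\end{keyword}

\begin{abstract}
We study the estimation of roll and pitch from a biased gyro, a measurement of the vertical, and a magnetometer whose field may be disturbed arbitrarily. The rates and the bias are bounded, the white sensor noises and the bias drift are of order $\sigma\to0$, and no excitation is assumed. The best worst-case root mean square error at a given late time is of order $\sigma$ with an undisturbed magnetometer and of order $\sigma^{4/5}$ without one; we find the exact constant in the second case. An estimator that uses the magnetometer to divide this error by a large factor $G$ must, under some disturbance, multiply it by a universal constant times $(\ln G)^{2/5}$. We determine that constant, and give finite-dimensional global observers that come arbitrarily close to it. For the time-averaged error, the order $\sigma$ is reached without a magnetometer.
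\end{abstract}

\end{frontmatter}

\section{Introduction}

Roll and pitch are the angles that matter most for the control of a flying vehicle. Knowing them amounts to knowing the vertical direction $\alpha$ in body axes, which an accelerometer measures when accelerations are small. With an unbiased gyro, filtering this measurement is a linear problem, and no other sensor is needed.

A gyro bias changes the situation. While the body stays level, the accelerometer reveals nothing about the vertical component of the bias, and this component corrupts the estimate as soon as the body tilts. A magnetometer can identify it in advance. But the magnetic field is easily disturbed, and a disturbed field leads to a wrong bias.

Existing designs deal with this in three ways: i) fusion of all the sensors; ii) decoupling; iii) detection of disturbances.

The first group contains the usual Kalman filters, see \cite{Kok}, the complementary filter of \cite{Mahony}, and the global observers of \cite{Batista}, \cite{MS} and \cite{Chang}. The convergence theorems for these observers assume an undisturbed field. The second group limits the influence of the magnetometer on roll and pitch, as in \cite{Salaun} and \cite{Hua}, or leaves it out of the bias estimate, as in \cite{Laidig}. The third monitors the magnitude and dip of the field, see e.g. \cite{Roetenberg}.

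\cite{MS} argue from a simulation that even an unreliable magnetometer should be allowed to improve roll and pitch through the bias, with or without excitation. To our knowledge, neither the possible gain nor its unavoidable cost has been determined. Analyses of accuracy such as \cite{Farrenkopf}, for a linear single-axis model, or \cite{Barrau}, for an unbiased gyro, do not cover the question.

In this paper we answer it for white noises of size $\sigma\to0$, bounded rates, and a bounded bias drifting at speed $O(\sigma)$. The measurement of the vertical is trusted up to its noise. Errors are root mean square (rms) errors at a given late time, in the worst case over the motions, and the lower bounds hold for all causal estimators.
\begin{itemize}
\item Without a magnetometer, the best error is asymptotic to an explicit quantity $e_0$ of order $\sigma^{4/5}$. An undisturbed magnetometer reduces it to order $\sigma$ (Theorem~\ref{th:free}).
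\item If the error must be at most $e_0/G$ in an undisturbed field, where $G\to\infty$ and $e_0/G$ exceeds a fixed multiple of $\sigma$, the best guarantee in an arbitrary field is asymptotic to $(2/\theta_2)(\ln G)^{2/5}e_0$. The number $\theta_2$ depends on no physical parameter (Theorem~\ref{th:price}).
\item This bound is approached arbitrarily closely by the observer of \cite{MS} with an anti-windup term, followed by a projection on a moving ball (Theorems~\ref{th:obs} and~\ref{th:price}).
\item The gain in order concerns only the peaks of the error. On time average, the order $\sigma$ needs no magnetometer (Theorem~\ref{th:avg} and Corollary~\ref{cor:all}).
\end{itemize}
We prove these results for motions of any finite smoothness. With a bound on $\ddot\alpha$, for instance, $4/5$ becomes $6/7$.

Several tools come from statistics. Limiting the distance between a bold estimate and a safe one is an idea of \cite{Efron}. Logarithmic penalties for unusually small risk are studied by \cite{Brown} and, with sharp constants, by \cite{Lepski}. The duality between kernels and least favorable one-parameter families is that of \cite{Donoho}, and recursive filters for smooth signals appear in \cite{Chow}. What is specific here is a family of rigid motions that hides the bias, together with the fact that the gyro reduces the local problem to one unknown scalar. This is why the constants can be found exactly.

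Section~\ref{sec:model} sets up the model. Section~\ref{sec:obs} gives the observer and its error bounds, section~\ref{sec:limits} proves they cannot be improved, and section~\ref{sec:avg} treats time averages.

\section{The design model}\label{sec:model}

The orientation $R\in\mathrm{SO}(3)$ and the angular velocity $\omega$ satisfy $\dot R=R\omega_\times$, where $\omega_\times x:=\omega\times x$. Let $\alpha_i$ and $\beta_i$ be two fixed non-collinear unit vectors, the vertical and the undisturbed field. Then $\alpha:=R^T\alpha_i$ obeys $\dot\alpha=\alpha\times\omega$. The three sensors deliver
\begin{equation}\label{eq:meas}
\begin{aligned}
dy_\omega&=(\omega+b)\,dt+\kappa_\omega\sigma\,dW_\omega,\\
dy_\alpha&=\alpha\,dt+\sigma\,dW_\alpha,\\
dy_\beta&=\beta\,dt+\kappa_\beta\sigma\,dW_\beta,
\end{aligned}
\end{equation}
where $b$ is the gyro bias, $\beta$ is the magnetic field in body axes, $\kappa_\omega,\kappa_\beta>0$, and the $W$'s are independent standard Brownian motions in $\mathbb R^3$. Stochastic integrals are in the sense of It\^o.

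Fix an integer $n\ge2$ and constants $B,c>0$, $c_\omega\ge B+c$, $\kappa_b\ge0$. A \emph{scenario} consists of $R(0)$ and deterministic measurable functions $\omega,b,\beta$ on $[0,\infty)$, with $\beta$ locally bounded and
\begin{equation}\label{eq:class}
\abs\omega\le c_\omega,\quad\abs{\alpha^{(n-1)}}\le c,\quad\abs b\le B,\quad\abs{\dot b}\le\kappa_b\sigma.
\end{equation}
Derivatives are taken in the weak sense. In the basic case $n=2$, the constant $c$ bounds the rate of tilting. The scenario is \emph{nominal} if $\beta=R^T\beta_i$.

An \emph{estimator} is a progressively measurable functional of the measurements. It may depend on $\sigma$ and on all the above constants. For a process $X$, set
\[
[X]:=\limsup_{t\to\infty}\ \sup_{\text{scenarios}}\bigl(\EE\abs{X(t)}^2\bigr)^{1/2},
\]
and define $[X]_0$ in the same way with nominal scenarios only. The nominal and disturbed errors of an estimator $a$ are
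\[
\cN(a):=[a-\alpha]_0,\qquad\cD(a):=[a-\alpha].
\]
We call $a$ \emph{magnetometer-free} if it does not use $y_\beta$. In that case $\cN(a)=\cD(a)$, since every scenario becomes nominal by changing $\beta$ alone.

We write $\gamma:=2n/(2n+1)$, $\sat_r$ for the projection on the ball of center $0$ and radius $r$, and $\norm\cdot_p$ for the norm of $L^p(0,\infty)$. Constants $C,c_1,c_2,\dots$ are positive and do not depend on $\sigma$, on the scenario, or on the initial state of the observer.

\section{The observer}\label{sec:obs}

The observer has two independent parts. The first one trusts the magnetometer:
\begin{equation}\label{eq:ms}
\begin{aligned}
d\hat\alpha&=\hat\alpha\times(dy_\omega-\hat b\,dt)-k(\hat\alpha\,dt-dy_\alpha),\\
d\hat\beta&=\hat\beta\times(dy_\omega-\hat b\,dt)-k(\hat\beta\,dt-dy_\beta),\\
d\hat b&=l\hat\alpha\times dy_\alpha+l\hat\beta\times dy_\beta-(\hat b-\sat_B\hat b)\,dt,
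\end{aligned}
\end{equation}
with $k,l>0$. This is the observer of \cite{MS}, with the anti-windup term of \cite{Hua}.

The second part, the \emph{guard}, ignores the magnetometer. Call \emph{kernel} the impulse response $g$ of a stable, strictly proper, finite-dimensional scalar linear system such that
\[
g(0)=\dots=g^{(n-2)}(0)=0,\qquad g^{(n-1)}(0)=1.
\]
An example is $s^{n-1}e^{-s}/(n-1)!$. Put
\[
J(g):=\norm g_1+\norm{g^{(n)}}_2,
\]
and write $H(s):=g^{(n-1)}(s)=Fe^{As}E$ with $A$ Hurwitz. Given $\lambda>0$, define a time scale $h$ and an error scale $\rho$ by
\begin{equation}\label{eq:scales}
\begin{gathered}
2Bc\,h^{n+1/2}=\lambda\sigma,\\
\rho:=2Bc\,h^n=(2Bc)^{1-\gamma}(\lambda\sigma)^\gamma.
\end{gathered}
\end{equation}
With $A,E,F$ acting identically on the three axes, the guard is
\begin{equation}\label{eq:guard}
\begin{aligned}
d\xi&=h^{-1}A(\xi\,dt-E\,dy_\alpha)+E\,\bigl(\sat_1\bar\alpha\times dy_\omega\bigr),\\
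\bar\alpha&=F\xi.
\end{aligned}
\end{equation}
The final estimate is the projection of $\hat\alpha$ on a ball centered at $\bar\alpha$:
\begin{equation}\label{eq:out}
\begin{gathered}
\check\alpha:=\bar\alpha+\sat_r(\hat\alpha-\bar\alpha),\\
r:=\rho\bigl(\tfrac12\norm g_1+\norm{g^{(n)}}_2\bigr).
\end{gathered}
\end{equation}

\begin{thm}\label{th:obs}
Fix $k,l>0$ and a kernel $g$. There are constants $K_0,C$ such that, when $\lambda\ge1$ and $\lambda\sigma$ is small enough, the solution of \eqref{eq:ms}, \eqref{eq:guard} from any initial state exists for all time in every scenario, and
\begin{enumerate}
\item[(i)] $[(\hat\alpha-\alpha,\hat\beta-\beta,\hat b-b)]_0\le K_0\sigma$;
\item[(ii)] $\cD(\bar\alpha)\le C\rho$ and $\cD(\check\alpha)\le\rho\bigl(J(g)+C/\lambda+Ch\bigr)$;
\item[(iii)] $\abs{\check\alpha-\alpha}\le\abs{\hat\alpha-\alpha}+d$, where the process $d$ satisfies
\[
[d]\le C\rho\bigl(\lambda^{-1}e^{-\lambda^2/4}+h\bigr).
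\]
\end{enumerate}
Items (ii) and (iii) remain true if $\hat\alpha$ is replaced by any estimator.
\end{thm}

\begin{pf}
The coefficients of \eqref{eq:guard} are globally Lipschitz. Those of \eqref{eq:ms} are locally Lipschitz, and their only superlinear terms, $\hat\alpha\times\hat b$ and $\hat\beta\times\hat b$, do not affect the norm of the state. Hence there is no explosion.

Consider a nominal scenario. Let $e_\alpha,e_\beta,e_b$ be the three errors in (i), and put $e:=(e_\alpha,e_\beta)$, $U:=\abs e^2+\abs{e_b}^2$, $z:=\hat b-\sat_B\hat b$. Since $\abs b\le B$,
\[
e_b\cdot z\ge\abs z^2,\qquad\abs z\le\abs{e_b}\le2B+\abs z.
\]
Leaving aside the noises and $\dot b$ for the moment, the error system is
\begin{align*}
\dot e_\alpha&=e_\alpha\times\omega-(\alpha+e_\alpha)\times e_b-ke_\alpha,\\
\dot e_\beta&=e_\beta\times\omega-(\beta+e_\beta)\times e_b-ke_\beta,\\
\dot e_b&=l\,e_\alpha\times\alpha+l\,e_\beta\times\beta-z.
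\end{align*}
Following the construction of \cite{MS}, take $V:=M(V_1+V_1^2)+V_2$ with
\begin{align*}
V_1&:=\tfrac12\bigl(l\abs e^2+\abs{e_b}^2\bigr),\\
V_2&:=e_\alpha\cdot(\alpha\times e_b)+e_\beta\cdot(\beta\times e_b).
\end{align*}
The cross terms cancel in $\dot V_1$, so $\dot V_1\le-kl\abs e^2-\abs z^2$. Non-collinearity gives $\abs{\alpha\times e_b}^2+\abs{\beta\times e_b}^2\ge2c_1\abs{e_b}^2$, whence
\begin{align*}
\dot V_2&\le-2c_1\abs{e_b}^2+C\abs e\bigl(\abs e+\abs{e_b}+\abs{e_b}^2\bigr)\\
&\le-c_1\abs{e_b}^2+C\abs e^2\bigl(1+\abs{e_b}^2\bigr).
\end{align*}
For $M$ large, $V$ lies between two positive multiples of $U+U^2$, and
\[
\dot V\le-c_2\bigl(\abs{e_b}^2+(1+U)(\abs e^2+\abs z^2)\bigr)\le-3c_3V.
\]
The last step uses $U\abs{e_b}^2\le U(8B^2+2\abs z^2)$.

We now restore the omitted terms. The diffusion coefficients are $O(\sigma(1+U)^{1/2})$ and the Hessian of $V$ is $O(1+U)$, so the It\^o term is at most $C\sigma^2(1+V)$. The drift $\dot b$ adds at most $C\sigma(U^{1/2}+U^{3/2})\le c_3V+C\sigma^2(1+V)$. For small $\sigma$ the generator $\mathcal L$ therefore satisfies
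\begin{equation}\label{eq:LV}
\mathcal LV\le-c_3V+C\sigma^2.
\end{equation}
By localization and Fatou's lemma, $\EE V(t)\le e^{-c_3t}V(0)+C\sigma^2$. This proves (i).

Consider next an arbitrary scenario. Write $H_s:=H(\frac{t-s}h)$ and $H'_s:=H'(\frac{t-s}h)$. Up to terms that vanish uniformly as $t\to\infty$,
\begin{align*}
\bar\alpha(t)&=-\frac1h\int_0^tH'_s\,dy_\alpha+\int_0^tH_s\,\sat_1\bar\alpha\times dy_\omega,\\
\alpha(t)&=-\frac1h\int_0^tH'_s\,\alpha\,ds+\int_0^tH_s\,\alpha\times\omega\,ds.
\end{align*}
The first line is the variation of constants formula, and the second is an integration by parts using $H(0)=1$. Thus $\bar\alpha-\alpha=\zeta+\delta+\eta$, where
\[
\zeta:=-\frac\sigma h\int_0^tH'_s\,dW_\alpha,\quad
\delta:=\Bigl(\int_0^tH_s\,\alpha\,ds\Bigr)\times b(t),
\]
and $\eta$ is, up to vanishing terms, the integral of $H_s$ against
\begin{multline*}
(\sat_1\bar\alpha-\alpha)\times(\omega+b)\,ds+\alpha\times\bigl(b(s)-b(t)\bigr)\,ds\\
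+\kappa_\omega\sigma\,\sat_1\bar\alpha\times dW_\omega.
\end{multline*}
The vector $\zeta$ is Gaussian and isotropic, with standard deviation per axis at most
\[
s_0:=\sigma h^{-1/2}\norm{g^{(n)}}_2=\rho\norm{g^{(n)}}_2/\lambda.
\]
In $\delta$ we integrate by parts $n-1$ times. The boundary terms at $s=t$ are zero because $g$ is a kernel. Those at $s=0$ vanish uniformly as $t\to\infty$, because $\abs\alpha=1$ and \eqref{eq:class} bound the intermediate derivatives of $\alpha$; we move them into $\eta$. Then
\[
\abs\delta\le Bc\,h^n\norm g_1=\tfrac12\rho\norm g_1.
\]
Finally $[\eta]$ is finite thanks to the saturation, and
\[
[\eta]\le Ch[\bar\alpha-\alpha]+C\sigma h^{1/2},\qquad\sigma h^{1/2}=\rho h/\lambda.
\]
For small $h$ it follows that $[\bar\alpha-\alpha]\le C\rho$ and $[\eta]\le C\rho h$. Item (ii) now results from $\abs{\check\alpha-\alpha}\le r+\abs\zeta+\abs\delta+\abs\eta$.

Let $d$ be the distance from $\alpha$ to the ball in \eqref{eq:out}. The projection on a ball is $1$-Lipschitz, so $\abs{\check\alpha-\alpha}\le\abs{\hat\alpha-\alpha}+d$. Moreover $d\le(\abs\zeta-\lambda s_0)_++\abs\eta$, and for $\lambda\ge1$
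\begin{align*}
\EE(\abs\zeta-\lambda s_0)_+^2&\le s_0^2\int_0^\infty u^2(u+\lambda)^2e^{-(u+\lambda)^2/2}\,du\\
&\le Cs_0^2e^{-\lambda^2/2}.
\end{align*}
This gives (iii). No property of $\hat\alpha$ was used in (ii) or (iii).\qed
\end{pf}

\begin{rem}
The observer has constant gains and no switching, and it does not use $\beta_i$. The guard can also be placed after any other filter, for instance a Kalman filter. With $\lambda^2=4(1-\gamma)\ln(1/\sigma)$, it adds only $o(\sigma)$ to the nominal error of that filter.
\end{rem}

\section{The limits of accuracy}\label{sec:limits}

Two numbers enter the results. The first is
\begin{equation}\label{eq:mu}
\mu_n:=\sup\bigl\{f(0):\ \norm f_2\le1,\ \norm{f^{(n)}}_\infty\le1\bigr\}.
\end{equation}
For the second, let $m(\tau)$ be the minimax rms error in estimating $\nu\in[-1,1]$ from one Gaussian observation of mean $\nu\tau$ and variance $1$. Estimates may be restricted to $[-1,1]$, and the Gaussian laws are continuous in total variation, so $m$ is continuous on $[0,\infty)$. Also $m(0)=1$ and $m(\tau)\le\min(1,1/\tau)$. We set
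\[
\theta_n:=\sup_{\tau>0}\tau^\gamma m(\tau)\in(0,1],\qquad
e_0:=\theta_n\mu_n(Bc)^{1-\gamma}\sigma^\gamma.
\]

\begin{lem}\label{lem:dual}
The infimum of $J$ over the kernels is $\mu_n$. Moreover, $f(0)$ comes arbitrarily close to $\mu_n$ for functions
\begin{equation}\label{eq:f}
f\in C_c^\infty(\mathbb R),\quad\norm f_2<1,\quad\sup_{\mathbb R}\abs{f^{(n)}}<1.
\end{equation}
\end{lem}

\begin{pf}
Let $f$ be admissible in \eqref{eq:mu}. On each unit interval it is within $1$ of its Taylor polynomial of degree $n-1$, which thus has $L^2$ norm at most $2$ there. Hence $f,\dots,f^{(n-1)}$ are bounded. For a kernel $g$, integration by parts gives
\begin{equation}\label{eq:ibp}
f(0)=(-1)^n\int_0^\infty f^{(n)}g-\int_0^\infty fg^{(n)}.
\end{equation}
So $\mu_n\le j:=\inf J$.

On the linear span of the kernels, $j\,g^{(n-1)}(0)\le J(g)$. The Hahn--Banach theorem in $L^1\oplus L^2$ yields $u,f$ with $\norm u_\infty\le1$, $\norm f_2\le1$ and
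\[
j\,g^{(n-1)}(0)=(-1)^n\int_0^\infty ug-\int_0^\infty fg^{(n)}
\]
on this span. The span contains $e^{-s}(1-e^{-s})^{n-1}\Psi(e^{-s})$ for every polynomial $\Psi$, and polynomials are dense in $C^n[0,1]$. The identity therefore extends to every smooth $g$ with compact support in $[0,\infty)$ and $g(0)=\dots=g^{(n-2)}(0)=0$. Functions supported in $(0,\infty)$ show that $f^{(n)}=u$, and then \eqref{eq:ibp} gives $f(0)=j$. Hence $j=\mu_n$.

Extend this $f$ to $s<0$ by its Taylor polynomial of degree $n-1$, and multiply it by a smooth cutoff $\chi(s/T)$. By Leibniz's rule the $n$th derivative of the product is at most $1+O(1/T)$. Mollifying and dividing by a number close to $1$ gives \eqref{eq:f}.\qed
\end{pf}

The next lemma builds the motions that hide the bias. The body stays level for a long time, turning at a rate that exactly cancels the bias, and then tilts briefly.

\begin{lem}\label{lem:hide}
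Let $f$ satisfy \eqref{eq:f}, and put
\[
x(t):=Bc\,h^nf\bigl((t_0-t)/h\bigr).
\]
For $h$ small and all large $t_0$, there are scenarios indexed by $\nu\in[-1,1]$, with constant biases and with the same signals $\omega+b$ and $\beta$, such that
\[
\alpha^\nu=(\nu x,p,w)+\eta^\nu,\qquad\abs{\eta^\nu}\le Ch^{n+1}.
\]
Here $p,w$ do not depend on $\nu$, the remainder $\eta^\nu$ is zero before the support of $x$, and $\eta^{\pm1}\equiv0$. The scenario $\nu=1$ is nominal.
\end{lem}

\begin{pf}
Set $p:=-\dot x/B$, $w:=(1-x^2-p^2)^{1/2}$, $u:=(\dot p-Bx)/w$, and
\[
\omega^\nu:=(u,0,-\nu B),\qquad b^\nu:=(0,0,\nu B).
\]
Start all the motions from one orientation with $\alpha(0)=(0,0,1)$, and let $\beta$ be in every scenario the nominal signal of the motion $\nu=1$. For $a^\nu:=(\nu x,p,w)$, a direct computation gives
\[
a^\nu\times\omega^\nu-\dot a^\nu=\bigl(0,(\nu^2-1)Bx,0\bigr).
\]
So $\eta^\nu:=\alpha^\nu-a^\nu$ starts from zero and solves
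\[
\dot\eta^\nu=\eta^\nu\times\omega^\nu+\bigl(0,(\nu^2-1)Bx,0\bigr).
\]
Thus $\abs{\eta^\nu(t)}\le(1-\nu^2)B\int_0^t\abs x$, which gives the claims on $\eta^\nu$.

It remains to check \eqref{eq:class}. The $j$th derivatives of $x$, $p$, $w-1$ and $u$ are respectively $O(h^{n-j})$, $O(h^{n-1-j})$, $O(h^{2n-2-j})$ and $O(h^{n-2-j})$. By induction, that of $\eta^\nu$ is $O(h^{n+1-j})$. Hence
\[
\abs{(\alpha^\nu)^{(n-1)}}\le\abs{p^{(n-1)}}+O(h)\le c\sup\abs{f^{(n)}}+O(h)\le c
\]
for small $h$. Likewise $\abs u\le c$, so $\abs{\omega^\nu}\le c_\omega$.\qed
\end{pf}

We first determine what a magnetometer can bring.

\begin{thm}\label{th:free}
In the model \eqref{eq:meas}--\eqref{eq:class}, as $\sigma\to0$,
\[
\inf_{a\text{ magnetometer-free}}\cN(a)\ \sim\ \inf_a\cD(a)\ \sim\ e_0,
\]
whereas $\inf_a\cN(a)$ lies between two positive multiples of $\sigma$.
\end{thm}

\begin{pf}
\emph{Nominal error.} The upper bound is Theorem~\ref{th:obs}(i). For the lower bound, compare two nominal scenarios with $b=0$: rest, and a rotation about a horizontal axis by the angle $\epsilon\sigma\chi(t-t_0)$, where $\chi\in C_c^\infty(\mathbb R)$ and $\chi(0)=1$. The relative entropy of the two laws is $O(\epsilon^2)$. For a small fixed $\epsilon$ they are within $1/2$ in total variation. In one of them, the error at $t_0$ is then at least half the distance between the two verticals with probability at least $1/4$.

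\emph{Lower bound on $\cD$.} Fix $\tau>0$ and $f$ as in \eqref{eq:f} with $f(0)>0$. Apply Lemma~\ref{lem:hide} with $\lambda=2\tau/\norm f_2$ in \eqref{eq:scales}. Then
\[
\int_0^{t_0}x^2=\tau^2\sigma^2,\qquad x(t_0)\ge f(0)(Bc)^{1-\gamma}(\tau\sigma)^\gamma.
\]
Since $\sigma^{-2}\int_0^{t_0}\abs{\eta^\nu}^2=O(h^2)$, removing $\eta^\nu$ changes the law of the measurements on $[0,t_0]$ by $O(h)$ in total variation. Once it is removed, the first component of $(\tau\sigma^2)^{-1}\int_0^{t_0}x\,dy_\alpha$ is sufficient for $\nu$, and is Gaussian with mean $\nu\tau$ and variance $1$.

For any estimator $a$, with first component $a_1$, the bounded estimate $\sat_1(a_1(t_0)/x(t_0))$ of $\nu$ therefore has worst-case rms error at least $m(\tau)-o(1)$. As $\eta^\nu=o(x(t_0))$, we get $\cD(a)\ge x(t_0)(m(\tau)-o(1))$ uniformly in $a$. Optimizing over $f$ and $\tau$ gives $\inf\cD\ge(1-o(1))e_0$.

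\emph{Upper bound without magnetometer.} Take $\lambda=2$ and put $\varrho:=Bc\,h^n=(Bc)^{1-\gamma}\sigma^\gamma$. The guard provides a preliminary estimate $a:=\sat_1\bar\alpha$ with $\cD(a)=O(\varrho)$. We refine it on the window $[t-Th,t]$, with $T\ge2$ fixed. Below, $o(1)$ denotes terms whose rms value tends to zero with $\sigma$, uniformly in the scenario and for all large $t$.

For $s\in[0,T]$, define $I(s):=\int_{t-hs}^t\alpha$ and
\[
Y(s):=\frac1{\varrho h}\int_{t-hs}^t\Bigl(dy_\alpha(t')+\Bigl(\int_{t'}^ta\times dy_\omega\Bigr)dt'\Bigr).
\]
The inner integral at $t'=t-hs$ equals $\alpha(t)-\alpha(t')+I(s)\times b(t)$, with an rms error $O(h\varrho+\sigma h^{1/2})=O(h\varrho)$. Hence, for a standard Brownian motion $Z$,
\begin{equation}\label{eq:Y}
dY=\varrho^{-1}\bigl(\alpha(t)+I\times b(t)\bigr)ds+dZ+o(1)\,ds.
\end{equation}
Let $P$ be the orthogonal projection of $L^2(0,T)$ on the polynomials of degree less than $n$. Put
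\[
\phi:=\frac B\varrho(I-PI),\quad\psi:=\phi\times\alpha(t),\quad\tau:=\norm\psi_{L^2(0,T)}.
\]
We have $\abs{\phi^{(n)}}\le1$ and $P\phi=0$, so $\phi$ is bounded in $C^1$ by a constant depending only on $n$ and $T$. Write $b(t)/B=b_0+\nu\alpha(t)$ with $b_0\perp\alpha(t)$ and $\abs\nu\le1$. The main drift in \eqref{eq:Y} is then $\phi\times b_0+\nu\psi$ plus a polynomial of degree less than $n$.

The quantities $\phi,\psi,\tau,b_0$ can be estimated consistently. Replacing $\alpha$ by $a$ in their definitions gives $\hat\phi,\hat\psi$ with errors $o(1)$ in the Sobolev space $W^{1,2}(0,T)$, and $\hat\tau=\tau+o(1)$. Since $I(s)=hs\,\alpha(t)+O(h^2)$,
\[
(\varrho/h)\bigl(Y(2)-2Y(1)\bigr)=\alpha(t)\times b(t)+o(1).
\]
Taking the cross product with $a(t)/B$ and applying $\sat_1$ gives $\hat b_0=b_0+o(1)$.

Only the scalar $\nu$ remains. Consider
\[
\hat X:=\int_0^T\hat\psi\cdot(dY-\hat\phi\times\hat b_0\,ds),
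\]
defined pathwise by integration by parts. The polynomial part of the drift contributes nothing, since $P\hat\psi=0$. Therefore $\hat X-X\to0$ in probability, uniformly, where $X:=\nu\tau^2+\int\psi\cdot dZ$ is Gaussian with mean $\nu\tau^2$ and variance $\tau^2$.

For every $\epsilon>0$ there is a continuous $\Phi:[0,\infty)\times\mathbb R\to[-1,1]$ such that $\Phi(\tau,X)-\nu$ has rms value at most $m(\tau)+\epsilon$ for all $\tau$ and $\nu$. Indeed, at each $\tau>0$ a nearly minimax rule can be chosen continuous, by density, and it stays nearly minimax for nearby $\tau$. Near $\tau=0$ the zero rule will do. A partition of unity in $\tau$ combines these rules, since the rms error is convex.

Let $\pi$ be the polynomial of degree less than $n$ such that $(Pv)(0)=\int_0^T\pi v$ for all $v$. By scaling, its $L^2$ norm is $C_nT^{-1/2}$. As $I(0)=0$, \eqref{eq:Y} gives
\[
\int\pi\,dY=\frac{\alpha(t)}\varrho-\phi(0)\times b_0-\nu\psi(0)+\int\pi\,dZ+o(1).
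\]
We estimate $\alpha(t)$ by
\[
\varrho\Bigl(\int\pi\,dY+\hat\phi(0)\times\hat b_0+\Phi(\hat\tau,\hat X)\,\hat\psi(0)\Bigr).
\]
Because $\Phi$ is bounded and continuous, the rms error divided by $\varrho$ is at most
\begin{equation}\label{eq:err}
\abs{\psi(0)}\bigl(m(\tau)+\epsilon\bigr)+C_n\sqrt{3/T}+o(1).
\end{equation}

To bound $\psi(0)$, truncate a nearly optimal kernel smoothly. This gives $g$ supported in some $[0,S]$, with $J(g)$ arbitrarily close to $\mu_n$. For $0<\ell\le T/S$, formula \eqref{eq:ibp} applied to $\psi(\ell\,\cdot)$ yields
\[
\abs{\psi(0)}\le\ell^n\norm g_1+\ell^{-1/2}\tau\norm{g^{(n)}}_2.
\]
Choose $\ell:=\min(\tau^{2/(2n+1)},T/S)$; the case $\tau=0$ is trivial. Since $\tau m(\tau)\le1$,
\[
\abs{\psi(0)}\,m(\tau)\le J(g)\max\bigl(\theta_n,\sqrt{S/T}\bigr).
\]
Choosing first $g$, then $T$ large, then $\epsilon$ small, and finally $\sigma$ small, makes \eqref{eq:err} less than any given number above $\theta_n\mu_n$.\qed
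\end{pf}

The magnetometer can thus divide the error by a factor of order $\sigma^{\gamma-1}$. The main result gives the exact cost of any large gain.

\begin{thm}\label{th:price}
In the model \eqref{eq:meas}--\eqref{eq:class}, fix $K>K_0$. Let $G=G(\sigma)\to\infty$ as $\sigma\to0$, with $e_0/G\ge K\sigma$. Then
\begin{equation}\label{eq:price}
\inf\Bigl\{\cD(a):\ \cN(a)\le\frac{e_0}G\Bigr\}\ \sim\ \frac2{\theta_n}(\ln G)^{\gamma/2}\,e_0.
\end{equation}
For small $\sigma$, the observer \eqref{eq:ms}--\eqref{eq:out} with $\lambda=2\sqrt{\ln G}$ meets the constraint from every initial state. It attains \eqref{eq:price} up to the factor $J(g)/\mu_n+o(1)$, and $J(g)/\mu_n$ can be made arbitrarily close to~$1$.
\end{thm}

\begin{pf}
With $\lambda=2\sqrt{\ln G}$, the right side of \eqref{eq:price} equals $\mu_n\rho$. Note that $\lambda\to\infty$ and $\lambda^2=O(\ln(1/\sigma))$.

Theorem~\ref{th:obs}(ii) gives $\cD(\check\alpha)\le(J(g)+o(1))\rho$. In (iii),
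\[
\rho\lambda^{-1}e^{-\lambda^2/4}=O(\lambda^{\gamma-1}e_0/G),\qquad\rho h=\lambda\sigma h^{1/2}=o(\sigma).
\]
Hence $\cN(\check\alpha)\le(K_0/K+o(1))\,e_0/G$. With Lemma~\ref{lem:dual}, this proves the upper bound and the claims about the observer.

Conversely, suppose $\cN(a)\le e_0/G$. Fix $f$ as in \eqref{eq:f} with $f(0)>0$, and $0<\epsilon<1-\norm f_2$. Let $P^\pm$ be the laws of the measurements on $[0,t_0]$ in the scenarios $\nu=\pm1$ of Lemma~\ref{lem:hide}. They differ only through $\alpha^{1}-\alpha^{-1}=(2x,0,0)$, whose length at $t_0$ is $D:=\rho f(0)$. Under $P^-$, the variable $\ln(dP^-/dP^+)$ is Gaussian with mean $\Delta^2/2$ and variance
\[
\Delta^2=\frac4{\sigma^2}\int_0^{t_0}x^2=\lambda^2\norm f_2^2\le4(1-\epsilon)^2\ln G.
\]
Let $\Gamma$ be the event $\abs{a(t_0)-\alpha^1(t_0)}>\epsilon D$. The scenario $\nu=1$ is nominal and $D/e_0\to\infty$. So for small $\sigma$ and all large $t_0$,
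\[
P^+(\Gamma)\le\Bigl(\frac{2e_0}{G\epsilon D}\Bigr)^2\le G^{-2}.
\]
Split $\Gamma$ according to whether $dP^-/dP^+$ exceeds $G^{2-2\epsilon}$. Chebyshev's inequality gives
\[
P^-(\Gamma)\le G^{-2\epsilon}+\frac1{\epsilon^2\ln G}\to0.
\]
Outside $\Gamma$, $\abs{a(t_0)-\alpha^{-1}(t_0)}\ge(1-\epsilon)D$. Therefore $\cD(a)\ge(1-\epsilon-o(1))f(0)\rho$, uniformly in $a$. Let $\epsilon\to0$ and $f(0)\to\mu_n$.\qed
\end{pf}

\begin{rem}
The disturbance used in the lower bound is mild. In inertial axes the field keeps its magnitude and turns at angular rate $2B$, and its dip is exactly nominal until the final maneuver. Tests on magnitude and dip cannot reveal it in advance.
\end{rem}

\begin{rem}
For $n=2$, \eqref{eq:mu} is a form of the optimal control problem of \cite{Fuller}, whose solution gives $\mu_2\approx1.697$; this value is not used in the proofs. The kernel $g(s)=p^{-1}e^{-ps}\sin ps$ has
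\[
J(g)=\frac{\coth(\pi/2)}{2p^2}+\sqrt{3p/2},
\]
which is about $1.718$ for $p=5/4$. Six states added to the nine of \eqref{eq:ms} thus come asymptotically within about $1.3\%$ of the optimum over all estimators.
\end{rem}

\section{Time averages}\label{sec:avg}

The motions of Lemma~\ref{lem:hide} cause short peaks of error. We now show that such peaks cannot be sustained: the cumulated accuracy of any filter on the two measured vectors can be had for the vertical without a magnetometer. The proof uses the link between filtering error and relative entropy that goes back to \cite{Duncan}.

\begin{thm}\label{th:avg}
Let $\sigma>0$ be arbitrary, and let $\hat\alpha,\hat\beta$ be any bounded estimators. There is a magnetometer-free estimator $\tilde\alpha$ such that, in every scenario and for every $T$,
\[
\EE\int_0^T\abs{\tilde\alpha-\alpha}^2\le\EE\int_0^T\Bigl(\abs{\hat\alpha-\alpha}^2+\kappa_\beta^{-2}\abs{\hat\beta-\beta}^2\Bigr).
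\]
\end{thm}

\begin{pf}
For a bounded adapted process $a$, put
\[
\cE_t(a):=\exp\Bigl(\frac1{\sigma^2}\int_0^ta\cdot dy_\alpha-\frac1{2\sigma^2}\int_0^t\abs a^2\Bigr),
\]
and define $\cE'_t$ likewise with $y_\beta$ and $\kappa_\beta\sigma$. In any scenario,
\begin{equation}\label{eq:loglik}
\ln\frac{\cE_t(a)}{\cE_t(\alpha)}=\frac1\sigma\int_0^t(a-\alpha)\cdot dW_\alpha-\frac1{2\sigma^2}\int_0^t\abs{a-\alpha}^2,
\end{equation}
and similarly for $\cE'$.

Consider the reference law under which the three measurements are pure noise. On bounded intervals it is equivalent to the law in each scenario. Let $\langle\cdot\rangle$ denote integration over $y_\beta$ under this law, and set
\[
L_t:=\cE_t(\hat\alpha)\,\cE'_t(\hat\beta),\qquad
\tilde\alpha(t):=\langle L_t\hat\alpha(t)\rangle/\langle L_t\rangle.
\]
This estimator is bounded, causal and magnetometer-free. The operation $\langle\cdot\rangle$ commutes with It\^o integrals in $dy_\alpha$ and annihilates those in $dy_\beta$. This is clear for elementary integrands and extends by the It\^o isometry. Hence $d\langle L\rangle=\sigma^{-2}\langle L\rangle\,\tilde\alpha\cdot dy_\alpha$, that is, $\langle L_t\rangle=\cE_t(\tilde\alpha)$.

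In a given scenario, $y_\beta$ is independent of $(y_\omega,y_\alpha)$ and has density $\cE'_T(\beta)$ with respect to its reference law. So
\[
\EE\Bigl(\frac{L_T}{\cE_T(\alpha)\,\cE'_T(\beta)}\Bigm|y_\omega,y_\alpha\Bigr)=\frac{\cE_T(\tilde\alpha)}{\cE_T(\alpha)}.
\]
Jensen's inequality for the logarithm and \eqref{eq:loglik} give the result.\qed
\end{pf}

Define the average error under arbitrary disturbances by
\[
\cA(a)^2:=\limsup_{T\to\infty}\ \sup_{\text{scenarios}}\frac1T\,\EE\int_0^T\abs{a-\alpha}^2.
\]

\begin{cor}\label{cor:all}
As $\sigma\to0$, some magnetometer-free estimator has $\cA=O(\sigma)$. Moreover, for $K>K_0$ and $\epsilon>0$, a single estimator has $\cA=O(\sigma)$, $\cN\le K\sigma$, and $\cD$ within a factor $1+\epsilon$ of the least value compatible with $\cN\le K\sigma$.
\end{cor}

\begin{pf}
Let $\hat\alpha,\hat\beta$ now denote the estimates from \eqref{eq:ms} projected on the unit ball, and let $\tilde\alpha$ be given by Theorem~\ref{th:avg}. The error of $\tilde\alpha$ does not depend on $\beta$, so it may be computed in nominal scenarios. Theorem~\ref{th:obs}(i) gives $\cA(\tilde\alpha)=O(\sigma)$.

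We combine $\hat\alpha$ and $\tilde\alpha$ by the usual likelihood weighting, with a handicap $\Lambda>0$ on the second:
\[
q:=\frac{e^{-\Lambda t}\cE_t(\tilde\alpha)}{e^{-\Lambda t}\cE_t(\tilde\alpha)+\cE_t(\hat\alpha)},\qquad a:=q\tilde\alpha+(1-q)\hat\alpha.
\]
By It\^o's formula the denominator is $2\cE_t(a)\exp(-\Lambda\int_0^tq)$. Thus $2\cE_t(a)\ge e^{-\Lambda t}\cE_t(\tilde\alpha)$, and \eqref{eq:loglik} gives
\[
\cA(a)^2\le\cA(\tilde\alpha)^2+2\Lambda\sigma^2.
\]
In a nominal scenario, $\abs{\hat\alpha-\alpha}^2\le CV/(1+V)$. It\^o's formula for $\ln(1+V)$ and \eqref{eq:LV} yield
\[
\int_0^t\abs{\hat\alpha-\alpha}^2\le c_4\sigma^2t+C\ln(1+V(0))+M_t,
\]
where $M_t$ is a Brownian integral with bounded integrand. Take $\Lambda:=c_4$. By \eqref{eq:loglik}, $\ln q(t)$ is at most $-c_4t/2$ plus a term of rms value $O(\sqrt t)$, for fixed $\sigma$ and uniformly over nominal scenarios. Hence $[q]_0=0$ and $\cN(a)\le K_0\sigma$.

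Finally apply \eqref{eq:out} to $a$, tuned as in Theorem~\ref{th:price} with $G=e_0/(K\sigma)$ and $J(g)<(1+\epsilon)\mu_n$. By Theorem~\ref{th:obs}(iii), $\cN$ and $\cA$ increase by at most $o(\sigma)$. The bound on $\cD$ follows from (ii) and \eqref{eq:price}.\qed
\end{pf}

\begin{rem}
The estimators of this section, like the window estimator in Theorem~\ref{th:free}, describe what the measurements allow. Unlike the observer of section~\ref{sec:obs}, they are not claimed to be finite-dimensional.
\end{rem}

\section{Conclusion}

For small white noises, bounded rates and a bounded, slowly drifting bias, an undisturbed magnetometer improves the order of the worst instantaneous roll and pitch error. This confirms the argument of \cite{MS} for using it in the bias estimate. The gain cannot be had without some exposure to magnetic disturbances, but the exposure grows only as a power of the logarithm of the gain. Their observer, with an anti-windup term and a guard, comes arbitrarily close to the least possible exposure. The results are asymptotic, and sustained accelerations, which would also disturb the measurement of the vertical, lie outside the model.

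\end{document}
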